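# Two-term asymptotics of the general capacity problem with a convolution kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general capacity problem is studied on the dilates $R\Omega$ of a body in $\mathbb R^d$, for an exponentially decaying convolution kernel and smooth positive data. Its value is a volume term plus $R^{d-1}E(R)$. For every convex polytope and every continuous kernel, $E$ is asymptotically almost periodic, and it need not converge. For a Lipschitz domain, $E$ converges to a surface integral if, along almost every normal, the marginal of the kernel is continuous and its Fourier transform has no simple real zero. For a ball in dimension $d\ge2$, with constant data and a compactly supported radial kernel, $E$ converges whatever the zeros are. In particular, the value of the hide-and-seek game in a disc has a two-term expansion.

*2020 Mathematics Subject Classification:* 90C05, 90C48, 52C17, 42A75, 91A05

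*Keywords and phrases:* General capacity problem; Fractional covering numbers; Boundary layers; Almost periodic functions.

## 1 Introduction

The *general capacity* (GC) problem considered here is specified by: (i) a compact set $\Omega\subset\mathbb R^d$ and a scale $R\ge1$; (ii) two positive functions $f,g$ on $\mathbb R^d$, with dilates $f_R(x):=f(x/R)$ and $g_R(x):=g(x/R)$; and (iii) a probability density $k$ on $\mathbb R^d$. The problem is:

$$(1.1)\qquad \mathbf{GC}\quad\text{minimize}\quad\langle\mu,f_R\rangle:=\int f_R(y)\,\mu(dy)$$

$$(1.2)\qquad\text{subject to:}\quad (k*\mu)(x)\ge g_R(x)\quad\forall x\in R\Omega,\qquad\mu\ge0.$$

This is the problem of Gabriel [8] with $X=R\Omega$, $Y=\mathbb R^d$ and $\varphi(x,y)=k(x-y)$. We write its value as

$$(1.3)\qquad N(R)=R^d\int_\Omega fg\,dx+R^{d-1}E(R).$$

The first term is the cost of the obvious candidate $g_R\,dx$. This paper concerns the second term, which is where the optimization takes effect.

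Solvability, duality and extreme points of GC are treated in [2, 3, 8, 9, 15, 17]. With a convolution kernel, $N$ is a functional covering number [5]. If $k$ is a normalized indicator and $f=g=1$, then $N$ is a multiple of the fractional covering number, which is used in work on Hadwiger's conjecture [4, 11]. For $f=g=1$, the number $1/N$ is also the value of a zero-sum game. Examples are Karlin's bell-shaped games [13] and the hide-and-seek game in a disc [7, 18].

Boundary terms are classical in *linear* problems on large domains. They are known for determinants of convolution operators [12, 20], for heat content [6], and for magnitude [10], where the weights may have either sign. In Weyl's law the second term can oscillate [19]. The inequalities in (1.2) make GC nonlinear, and we know of no earlier two-term expansion for a general kernel.

We prove three such expansions. On a convex polytope, for any continuous kernel satisfying Assumption 2.1, $E$ is asymptotically almost periodic (Theorem 2.2). On a Lipschitz domain, $E$ tends to a surface integral under a condition on the marginals of $k$ (Theorem 2.4). On a ball with $d\ge2$ and $f=g=1$, it converges for compactly supported radial kernels, even when that condition fails (Theorem 2.5). The coefficients are not obtained in closed form, and other curved domains for which the condition fails are not covered.

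The main idea is to compare an optimal solution at one scale with an optimal *dual* solution at another. Zeros of $\hat k$ allow both solutions to carry waves across the domain. We show that these waves affect the value only through a bilinear flux, and that the fluxes cancel when the phases at the facets agree. The limits we take are an almost periodic form of two-scale convergence [1, 16]. The comparison is in the spirit of Kruzhkov's uniqueness proof [14], and Lemma 2.8 uses Wiener's division argument [21].

## 2 The value of GC

Throughout, $C$ and $c_0$ denote positive constants independent of $R$. We put $\check k(x):=k(-x)$, $\hat k(\xi):=\int e^{-i\xi\cdot x}k(x)\,dx$ and $H:=1_{[0,\infty)}$.

**Assumption 2.1** (a) *The kernel $k\ge0$ is upper semicontinuous (u.s.c.) and is bounded away from zero on some ball. Moreover, $k(x)\le Ce^{-c_0|x|}$, $\int k\,dx=1$ and $\int xk\,dx=0$.*

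(b) *The functions $f,g\in C^2(\mathbb R^d)$ are bounded away from zero, and are bounded together with their first two derivatives.*

(c) *$\Omega$ is the closure of a bounded Lipschitz domain.*

Suppose first that $\Omega=\{x: x\cdot n_i\ge h_i\ \forall i\}$ is a convex polytope, with facets $F_i$ and inward unit normals $n_i$. Let $\Gamma$ be the smallest subgroup of $\mathbb R^d$ with the following property:

> if $\xi\in\Gamma$ and $\lambda$ is a simple real zero of $\lambda\mapsto\hat k(\xi+\lambda n_i)$, then $\xi+\lambda n_i\in\Gamma$.

This group is countable. Let $\Lambda\subset\mathbb R$ be the group generated by the numbers $h_i\,\xi\cdot n_i$ with $\xi\in\Gamma$.

**Theorem 2.2** *Let Assumption 2.1 hold, with $\Omega$ a convex polytope and $k$ continuous. Then there is a Bohr almost periodic function $\Phi$, with frequencies in $\Lambda$, such that*

$$N(R)=R^d\int_\Omega fg\,dx+R^{d-1}\Phi(R)+o(R^{d-1}).$$

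Discontinuous kernels, such as normalized indicators of convex bodies, obey the same law in the mean.

**Corollary 2.3** *Let Assumption 2.1 hold, with $\Omega$ a convex polytope and $f=g=1$. Then there is a Stepanov almost periodic function $\Phi$ such that $\int_R^{R+1}|E-\Phi|\to0$ as $R\to\infty$.*

For a unit vector $n$, the *marginal* $k_n$ is the density of the image of $k\,dx$ under $x\mapsto x\cdot n$. Thus $\hat k_n(\lambda)=\hat k(\lambda n)$. We call $n$ *regular* if $k_n$ has a continuous version and $\hat k_n$ has no simple real zero.

**Theorem 2.4** *Let Assumption 2.1 hold. There is a bounded continuous function $\sigma$ on the set of regular directions, with $\sigma(n)$ depending only on $k_n$, that has the following property. If the inward normal $n(q)$ is regular for almost every $q\in\partial\Omega$, then*

$$\lim_{R\to\infty}E(R)=\int_{\partial\Omega}f(q)g(q)\,\sigma(n(q))\,dS(q).$$

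**Theorem 2.5** *Let $d\ge2$, let $\Omega$ be the closed unit ball $B$, and let $f=g=1$. If $k$ is radial, has compact support and satisfies Assumption 2.1(a), then $E(R)$ converges.*

*In particular, suppose that a hider chooses $x\in B$, a seeker chooses $y\in\mathbb R^d$, and the seeker wins if $|x-y|\le r$. The value of this game is*

$$r^d-c_d\,r^{d+1}+o(r^{d+1})\qquad(r\to0)$$

*for a constant $0<c_d\le d$.*

**Remark 2.6** (a) The oscillation in Theorem 2.2 does occur. Let $f=g=1$, let $\Omega$ be convex with $0$ in its interior, and let $\rho$ be a smooth even probability density supported in $\epsilon\Omega$. The value $N_\rho$ for the kernel $k*\rho$ satisfies

$$(2.1)\qquad N(R)\le N_\rho(R)\le N(R+\epsilon),$$

because $(k*\rho)*\mu=k*(\rho*\mu)=\rho*(k*\mu)$. Now take $\Omega=[-\frac12,\frac12]^d$ and $k=1_\Omega$. The cube $R\Omega$ is covered by $\lceil R\rceil^d$ unit cubes, and it contains that many points of which no two lie in one unit cube. So $N(R)=\lceil R\rceil^d$. By (2.1), $E$ has no limit even for the smooth kernel $k*\rho$, if $\epsilon<1$.

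(b) For a Gaussian kernel every direction is regular. For the normalized indicator of a triangle, every $n$ that is not normal to a side is regular. Indeed, $\lambda^2\hat k_n(\lambda)$ is a multiple of the second divided difference of $e^{-i\lambda t}$ at the projections $t_0<t_1<t_2$ of the vertices. It vanishes only if the three numbers $e^{-i\lambda t_j}$ coincide, and then its derivative vanishes too.

Two lemmas are common to all the proofs. For a measure $\eta$ and a function $h$, put

$$\|\eta\|:=\sup_x|\eta|(x+B),\qquad h^\sharp(x):=\sup_{x+B}|h|,$$

so that $\int|h|\,d|\eta|\le C\|\eta\|\int h^\sharp\,dx$. We identify a function with the measure having that density.

**Lemma 2.7** *Let Assumption 2.1 hold.*

(a) *GC has an optimal solution $\mu$. It satisfies $\|\mu\|\le C$ and is supported within distance $C$ of $R\Omega$.*

(b) *For finite measures $m\ge0$ on $\mathbb R^d$ and $p\ge0$ on $R\Omega$,*

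$$(2.2)\qquad N(R)\le\langle m,f_R\rangle+C\int\big((g_R1_{R\Omega}-k*m)_+\big)^\sharp dx,$$

$$(2.3)\qquad N(R)\ge\langle p,g_R\rangle-C\int\big((\check k*p-f_R)_+\big)^\sharp dx.$$

*Consequently $E$ is bounded.*

(c) *If $k$ is continuous, there is a measure $\nu\ge0$ on $R\Omega$ with $\check k*\nu\le f_R$, $\langle\nu,g_R\rangle=N(R)$ and $\|\nu\|\le C$. Moreover, $k*\mu=g_R$ $\nu$-a.e. and $\check k*\nu=f_R$ $\mu$-a.e.*

*Proof.* Suppose $k$ is bounded below near $x_0$. For $h\ge0$, a fixed multiple of the density $h^\sharp(\cdot+x_0)$ has convolution with $k$ at least $h$. Thus a deficit $h$ can be repaired at cost $C\int h^\sharp$. This gives feasibility and (2.2).

Solvability follows as in [8]. A minimizing sequence has bounded mass, and its vague limit points are feasible because $k(x-\cdot)$ is u.s.c. and vanishes at infinity.

Let $\mu$ be optimal, and delete its mass $M$ in $x+B$. If $T$ is a large constant, the exponential decay of $k$ lets us repair the loss outside $x+TB$ at cost at most $\frac12M\inf f$. The constraints inside $x+TB$ can be met at cost $C$, and at no cost if this ball misses $R\Omega$. Optimality now gives (a).

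Inequality (2.3) follows from (a) and $\langle\mu,\check k*p\rangle=\langle p,k*\mu\rangle\ge\langle p,g_R\rangle$. Since $k$ is centered,

$$(2.4)\qquad k*g_R=g_R+O(R^{-2}),\qquad\check k*f_R=f_R+O(R^{-2}).$$

The choices $m=g_R1_{R\Omega}$ and $p=f_R1_{R\Omega}$ therefore show that $E$ is bounded.

For (c), regard the value as a function of the right-hand side of (1.2). It is finite, monotone and sublinear on $C(R\Omega)$. A supporting linear functional at $g_R$ is a positive measure $\nu$, and testing it on $k(\cdot-y)$ gives $\check k*\nu\le f_R$. This bounds $\|\nu\|$. The last assertion holds because $\langle\nu,g_R\rangle\le\langle\nu,k*\mu\rangle\le\langle\mu,f_R\rangle$ are equalities. ■

Fix a smooth nonincreasing function $\chi$ on $\mathbb R$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put

$$\chi_T(s):=\chi(s/T),\qquad M_T(\eta):=-\int\chi_T'\,d\eta .$$

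Thus $M_T$ is a mean over $[T/2,T]$. Let $\kappa$ be a continuous, exponentially decaying complex function on $\mathbb R$, and put $\kappa^\circ(s):=s\kappa(s)$. If $\|\eta\|<\infty$ and $T\ge1$, Taylor's formula gives

$$(2.5)\qquad\kappa*(\chi_T\eta)=\chi_T\,(\kappa*\eta)-\chi_T'\,(\kappa^\circ*\eta)+r_T,\qquad\int r_T^\sharp\le C\|\eta\|/T.$$

**Lemma 2.8** *Suppose that $\|\eta\|<\infty$, that $\eta$ is supported in a half-line $[-C,\infty)$, and that $\kappa*\eta\in L^1(\mathbb R)$. If $\hat\phi\in C_c^\infty(\mathbb R)$, then as $s\to+\infty$,*

$$(\phi*\kappa^\circ*\eta)(s)=\sum_\lambda\hat\phi(\lambda)\,i\hat\kappa'(\lambda)A(\lambda)\,e^{i\lambda s}+o(1).$$

*The sum is over the simple real zeros of $\hat\kappa$, and $A(\lambda)=\lim_TM_T(e^{-i\lambda s}\eta)$. If there are no such zeros, then $(\kappa^\circ*\eta)(s)\to0$.*

*Proof.* We may assume $\kappa\ne0$. Since $\hat\kappa$ is analytic, $i\hat\phi\hat\kappa'/\hat\kappa$ is smooth and compactly supported, except for simple poles at finitely many zeros $\lambda_l$ of $\hat\kappa$. Write it as $\hat\phi_0(\lambda)+\sum_l\hat\phi_l(\lambda-\lambda_l)/(i(\lambda-\lambda_l))$ with Schwartz functions $\phi_l$, and put

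$$Q(s):=\phi_0(s)+\sum_le^{i\lambda_ls}\int_{-\infty}^s\phi_l .$$

Then $Q*\kappa=\phi*\kappa^\circ$. The function $Q$ is bounded and decays rapidly at $-\infty$, so Fubini's theorem gives $\phi*\kappa^\circ*\eta=Q*(\kappa*\eta)$. By dominated convergence this equals $\sum_l\beta_le^{i\lambda_ls}+o(1)$ at $+\infty$. Taking means,

$$\beta_l=\lim_T\hat\phi(\lambda_l)\,i\hat\kappa'(\lambda_l)\,M_T(e^{-i\lambda_ls}\eta),$$

which vanishes at a multiple zero. Finally, $\kappa^\circ*\eta$ is bounded and uniformly continuous. It is therefore the uniform limit of $\phi*\kappa^\circ*\eta$ along an approximate identity. ■

## 3 GC on polytopes

In this section $\Omega$ is a convex polytope and $k$ is continuous. Put

$$D(\xi):=\int xe^{-i\xi\cdot x}k(x)\,dx=i\nabla\hat k(\xi),\qquad Z:=\{\xi\in\Gamma:\hat k(\xi)=0\}.$$

**Definition 3.1** (a) A *profile* is a positive definite function $a$ on the discrete group $\Gamma$ that vanishes outside $Z\cup\{0\}$. Its *level* is $a(0)$.

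(b) A *weight* on a countable abelian group is a finitely supported positive definite function $c$ with $0\le c\le c(0)=1$.

(c) For two profiles and a weight on $\Gamma$, the *flux* is

$$\omega_c(a,b):=\sum_{\xi\in Z}c(\xi)D(\xi)a(\xi)\overline{b(\xi)}\in\mathbb R^d .$$

We write $\omega$ for the same sum with $c\equiv1$.

There are weights that tend to $1$ pointwise, namely $|A|^{-1}1_A*1_{-A}$ along a Følner sequence.

**Lemma 3.2** (a) *If $W$ is positive definite on $\Gamma$, $b$ is a profile and $c$ is a weight, then*
$$-\sum_Zc\,W\,\bar b\le W(0)b(0).$$

(b) *If $|D(\xi)|\le Ce^{-|\xi|}$, then $\sum_Z|D||a|^2\le Ca(0)^2$ for every profile $a$. Hence $\omega$ converges absolutely.*

*Proof.* The product $cW\bar b$ is positive definite and finitely supported, so its sum over $\Gamma$ is nonnegative. This is (a).

For (b), the trigonometric polynomial $\alpha(x)=\sum c(\xi)a(\xi)e^{i\xi\cdot x}$ is nonnegative and satisfies $k*\alpha=a(0)$. Hence $\|\alpha\|\le Ca(0)$. The convolution of $\alpha$ with $e^{i\xi_0\cdot x-|x|^2}$ is then bounded by $Ca(0)$, uniformly in $\xi_0$. Parseval's identity and $c\to1$ give $\sum_{|\xi-\xi_0|\le1}|a(\xi)|^2\le Ca(0)^2$, which implies (b). ■

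The next result is the core of Theorem 2.2.

**Proposition 3.3** *Suppose that $R_j,R_j'\to\infty$ and that $e^{i\lambda(R_j-R_j')}\to1$ for every $\lambda\in\Lambda$. Then $E(R_j)-E(R_j')\to0$.*

*Proof.* We drop the index $j$ and pass to subsequences freely. By symmetry, it suffices to show that $\lim(E(R)-E(R'))\ge0$ whenever the limit exists.

*Step 1: smoothing.* Let $\gamma_\epsilon$ be the Gaussian density of variance $\epsilon$, and let $N_\epsilon,E_\epsilon$ correspond to the kernel $k*\gamma_\epsilon$. This kernel has the same group $\Gamma$. Convolving its optimal solution with $\gamma_\epsilon$ gives $N\le N_\epsilon+O(R^{d-2})$.

Conversely, let $\mu$ be optimal for $k$. The function $(g_R-k*\mu)_+$ vanishes on $R\Omega$. By Lemma 2.7(a), it has a bounded modulus of continuity $w$ that is independent of $R$. Hence, for $x\in R\Omega$,

$$(g_R-\gamma_\epsilon*k*\mu)(x)\le e^{-\operatorname{dist}(x,R\partial\Omega)}\int w(|y|)e^{|y|}\gamma_\epsilon(y)\,dy+O(R^{-2}).$$

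The constant in (2.2) is uniform for small $\epsilon$. So $\limsup_R|E-E_\epsilon|\to0$ as $\epsilon\to0$. We may therefore assume that $|D(\xi)|\le Ce^{-|\xi|}$.

*Step 2: limits.* Let $\mu$ be optimal at scale $R$, and let $\nu$ be as in Lemma 2.7(c) at scale $R'$. Put

$$u:=k*\mu-g_R1_{R\Omega},\qquad v:=f_{R'}1_{R'\Omega}-\check k*\nu .$$

Then $u\ge0$ everywhere and $v\ge0$ on $R'\Omega$. Both functions decay exponentially outside their polytopes. By (2.4),

$$E(R)=R^{1-d}\int f_Ru+o(1),\qquad E(R')=-R'^{\,1-d}\int g_{R'}v+o(1).$$

In particular $\int u\le CR^{d-1}$ and $\int|v|\le CR'^{\,d-1}$. We may assume that, for all $\xi\in\Gamma$ and all bounded continuous $\theta$,

$$R^{-d}\!\int\theta(y/R)e^{-i\xi\cdot y}\mu(dy)\to\int_\Omega\theta(t)a_t(\xi)\,dt,\qquad R^{1-d}\!\int\theta(x/R)e^{-i\xi\cdot x}u\,dx\to\int\theta\,dU_\xi .$$

Define $b_t$ and $V_\xi$ in the same way from $\nu$, $v$ and $R'$. Because $\int u=o(R^d)$, the first limit measure is $g1_\Omega\,dt$ for $\xi=0$. It dominates the others, and $\hat k(\xi)a_t(\xi)=0$ for $\xi\ne0$. Thus, for a.e. $t\in\Omega$, $a_t$ is a profile of level $g(t)$. Likewise $b_t$ is a profile of level $f(t)$. Both are taken to be zero outside $\Omega$.

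The measures $U_\xi,V_\xi$ are supported in $\Omega$. The negative part of $V_0$ is at most a multiple of surface measure on $\partial\Omega$. We must prove that

$$(3.1)\qquad\int_\Omega(f\,dU_0+g\,dV_0)\ge0.$$

Let $\xi\in Z$, and let $\Theta$ be smooth and supported in $R\Omega$. Expand $\Theta$ to first order in the convolution $k*\mu$, and integrate the term containing $g_R$ by parts twice. This gives

$$(3.2)\qquad\int\Theta e^{-i\xi\cdot x}u\,dx=\int D(\xi)\cdot\nabla\Theta\;e^{-i\xi\cdot y}\,d\mu+O\Big(\int\big((\nabla^2\Theta)^\sharp+R^{-1}|\nabla\Theta|+R^{-2}|\Theta|\big)\Big).$$

The same formula holds for $v,\nu,R'$, with $\overline{D(\xi)}$ in place of $D(\xi)$. Taking $\Theta=\theta(\cdot/R)$, we find that in the interior of $\Omega$, as distributions,

$$(3.3)\qquad D(\xi)\cdot\nabla_ta_t(\xi)=-U_\xi,\qquad D(\xi)\cdot\nabla_t\overline{b_t(\xi)}=-\overline{V_\xi}\qquad(\xi\in Z).$$

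*Step 3: the interior.* Fix a sequence $\epsilon\to0$ along which, for every facet $F$ with normal $n$ and every $\xi\in\Gamma$, the functions

$$q\mapsto-\int\chi_\epsilon'(s)\,a_{q+sn}(\xi)\,ds$$

converge weak* in $L^\infty(F)$. Call the limit $a^1_q(\xi)$, and define $b_q^1$ likewise. For a.e. $q$ these are profiles of levels $g(q)$ and $f(q)$.

Let $\theta\ge0$ be smooth and vanish near the faces of codimension two. We claim that, for every weight $c$,

$$(3.4)\qquad\int_{\operatorname{int}\Omega}\theta\,(f\,dU_0+g\,dV_0)\ge-\int_\Omega\nabla\theta\cdot\omega_c(a_t,b_t)\,dt-\sum_i\int_{F_i}\theta\;n_i\cdot\omega_c(a_q^1,b_q^1)\,dS .$$

By a partition of unity, we may assume that the support of $\theta$ meets at most one facet $F$, with normal $n$. Let $\psi_\delta$ be a mollifier on $n^\perp$. Average $a,b,U,V$ over the translations $t\mapsto t+z+sn$, with density $-\psi_\delta(z)\chi_\epsilon'(s)$. Since $s>0$, the averages $\tilde a,\tilde b,\tilde U,\tilde V$ on $\Omega\cap\operatorname{supp}\theta$ involve only the interior of $\Omega$. They are smooth in $t$, positive definite in $\xi$, and satisfy (3.3). By Lemma 3.2(a),

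$$\operatorname{div}\omega_c(\tilde a,\tilde b)=-\sum_Zc\,\big(\tilde U\,\overline{\tilde b}+\tilde a\,\overline{\tilde V}\big)\le\tilde b(0)\,\tilde U_0+\tilde a(0)\,\tilde V_0 .$$

Multiply by $\theta$ and integrate by parts over $\Omega$. Let $\epsilon\to0$ along the chosen sequence, and then let $\delta\to0$. In the first limit the boundary values converge pointwise to the mollifications of $a^1$ and $b^1$. In the second they converge in $L^2$. This proves (3.4).

*Step 4: the boundary layer.* Fix a facet $F\subset\{x\cdot n=h\}$ and identify it with its projection on $n^\perp$. Let $\psi$ be a smooth probability density with compact support in the relative interior of $F$. Put

$$f_\psi:=\int_F\psi f,\qquad g_\psi:=\int_F\psi g,\qquad a^1:=\int_F\psi\,a_q^1,\qquad b^1:=\int_F\psi\,b^1_q .$$

(If $d=1$, there is no tangential variable and $\psi=1$.) In this step and the next we prove

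$$(3.5)\qquad n\cdot\omega(a^1,b^1)\le f_\psi\int_F\psi\,dU_0+g_\psi\int_F\psi\,dV_0 .$$

Write $x=x'+(Rh+s)n$ and $\xi=\tau+\lambda n$, with $x',\tau\perp n$. For $\nu$ and $v$, use $R'$ in place of $R$. From now on we replace $e^{-i\xi\cdot x}$ by $e^{-i(\tau\cdot x'+\lambda s)}$. This multiplies $a^1$ by $\lim e^{i\lambda hR}$ and $b^1$ by $\lim e^{i\lambda hR'}$. By hypothesis these limits are the same character of $\Gamma$, so $\omega(a^1,b^1)$ is unchanged. This is the only use of the hypothesis on phases.

Let $\Gamma'$ be the projection of $\Gamma$ on $n^\perp$. For $\tau\in\Gamma'$, let $\mu_\tau$ be a vague limit of the measures

$$R^{1-d}\int_{x'}\psi(x'/R)\,e^{-i\tau\cdot x'}\mu(dx',ds)$$

on $\mathbb R$, and define $\nu_\tau$ likewise. These measures have finite norms $\|\cdot\|$, and are supported in $[-C,\infty)$ and $[0,\infty)$ respectively. Put

$$\kappa_\tau(s):=\int k(x'+sn)e^{-i\tau\cdot x'}dx',\qquad\kappa_\tau^*(s):=\overline{\kappa_\tau(-s)} .$$

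The corresponding limits of $u$ and $v$ are

$$u_\tau=\kappa_\tau*\mu_\tau-g_\psi\delta_{\tau0}H,\qquad v_\tau=f_\psi\delta_{\tau0}H-\kappa^*_\tau*\nu_\tau .$$

They are integrable by Fatou's lemma.

Choose a sequence $T\to\infty$ along which

$$a^0(\xi):=\lim M_T(e^{-i\lambda s}\mu_\tau),\qquad b^0(\xi):=\lim M_T(e^{-i\lambda s}\nu_\tau)$$

exist for all $\xi\in\Gamma$. These functions are limits of Fourier transforms of positive measures. Since $u_\tau$ and $v_\tau$ are integrable, $a^0$ and $b^0$ are profiles of levels $g_\psi$ and $f_\psi$.

Now we use the constraints. As functions of $\tau$, the following are positive definite: $\mu_\tau$; $\nu_\tau$; $(\kappa_\tau*\mu_\tau)(s)-g_\psi\delta_{\tau0}$ for $s\ge0$; and $f_\psi\delta_{\tau0}-(\kappa^*_\tau*\nu_\tau)(s)$ for all $s$. So, for any weight $c'$ on $\Gamma'$, the argument of Lemma 3.2(a) gives

$$(3.6)\qquad\sum_\tau c'(\tau)\Big[\int\chi_T\,\overline{\kappa^*_\tau*\nu_\tau}\,d\mu_\tau-\int\chi_T\,(\kappa_\tau*\mu_\tau)\,d\bar\nu_\tau\Big]\le f_\psi\int\chi_T\,d\mu_0-g_\psi\int\chi_T\,d\nu_0 .$$

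As $\kappa_0$ is a centered probability density, the right-hand side equals $\int\chi_T(f_\psi u_0+g_\psi v_0)+O(1/T)$. By (2.5), the bracket on the left equals

$$M_T\big((\kappa_\tau^\circ*\mu_\tau)\,\bar\nu_\tau\big)+O(1/T).$$

Apply Lemma 2.8 to $\kappa_\tau$ and $\eta=\mu_\tau-g_\psi\delta_{\tau0}H$, noting that $\kappa_0^\circ*H\to0$ at $+\infty$. We have $\hat\kappa_\tau(\lambda)=\hat k(\xi)$ and $i\hat\kappa_\tau'(\lambda)=n\cdot D(\xi)$. By the definition of $\Gamma$, every simple real zero of $\hat\kappa_\tau$ gives a point of $Z$. Let $T\to\infty$, and then let $\phi$ run through an approximate identity. The bracket tends to

$$\sum_{\xi\in Z\cap(\tau+\mathbb Rn)}n\cdot D(\xi)\,a^0(\xi)\,\overline{b^0(\xi)} .$$

Finally, let $c'\to1$ in (3.6), using Lemma 3.2(b). We obtain

$$(3.7)\qquad n\cdot\omega(a^0,b^0)\le f_\psi\int u_0+g_\psi\int v_0 .$$

*Step 5: from the layer to the interior.* Apply (3.2) to

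$$\Theta=\psi(x'/R)\,\big(\chi_{\epsilon R}(s)-\chi_T(s)\big)\ge0,$$

and divide by $R^{d-1}$. The tangential derivatives and the error term contribute $O(\epsilon+1/T)+o(1)$. Let $R\to\infty$, and then let $T\to\infty$ and $\epsilon\to0$ along their sequences. Since $u\ge0$, a subsequence of the left-hand sides tends to a positive definite function $W$ on $\Gamma$ with

$$W=(n\cdot D)(a^0-a^1)\ \text{ on }Z,\qquad W(0)=\int_F\psi\,dU_0-\int u_0 .$$

In the same way, $v$ yields a positive definite function $W'$ with

$$\overline{W'}=(n\cdot D)\,\overline{(b^0-b^1)}\ \text{ on }Z,\qquad W'(0)=\int_F\psi\,dV_0-\int v_0 .$$

By Lemma 3.2,

$$n\cdot\omega(a^1,b^1)-n\cdot\omega(a^0,b^0)=-\sum_Z\big(W\,\overline{b^0}+a^1\,\overline{W'}\big)\le f_\psi W(0)+g_\psi W'(0).$$

Adding (3.7) gives (3.5).

*Step 6: cancellation.* Take $\psi=\psi_\delta(\cdot-q)$ in (3.5), multiply by $\theta(q)$, integrate over $F_i$, and let $\delta\to0$. Lemma 3.2(b) allows us to pass to the limit term by term, and we get

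$$\int_{F_i}\theta\,(f\,dU_0+g\,dV_0)\ge\int_{F_i}\theta\;n_i\cdot\omega(a_q^1,b_q^1)\,dS .$$

Add these inequalities to (3.4). Choose functions $0\le\theta\le1$ that tend to $1$ off the faces of codimension two, with $\int_\Omega|\nabla\theta|\to0$. Then let $c\to1$. The surface integrals cancel. Since $U_0$ and $V_0$ are nonnegative on the faces of codimension two, (3.1) follows. ■

**Proof of Theorem 2.2.** Let $G$ be the closure of the points $\iota(R):=(e^{i\lambda R})_{\lambda\in\Lambda}$, $R\in\mathbb R$, in the product of circles. It is a compact metrizable group, and each $z\in G$ is a limit of $\iota(R_j)$ for some $R_j\to\infty$. Since $E$ is bounded, Proposition 3.3 shows that $E(R_j)$ converges to a number $\Psi(z)$ that depends only on $z$. A diagonal argument shows that $\Psi$ is continuous. By compactness, $E(R)-\Psi(\iota(R))\to0$. Take $\Phi:=\Psi\circ\iota$. ■

**Proof of Corollary 2.3.** Translate $\Omega$ so that $0$ is an interior point. Then $N$ is nondecreasing, and the boundedness of $E$ gives

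$$\int_R^{R+1}\big(N(t+\epsilon)-N(t)\big)\,dt\le\epsilon\,\big(N(R+2)-N(R)\big)\le C\epsilon R^{d-1}\qquad(\epsilon<1).$$

By (2.1) and Theorem 2.2, there is a Bohr almost periodic function $\Phi_\epsilon$ with $\limsup_R\int_R^{R+1}|E-\Phi_\epsilon|\le C\epsilon$. The Stepanov norm of an almost periodic function equals the corresponding upper limit at $+\infty$. So the $\Phi_\epsilon$ are Cauchy in that norm, and their limit is the required $\Phi$. ■

## 4 GC on Lipschitz domains

The function $\sigma$ comes from a capacity problem on a half-line. Let $A$ be a large constant depending only on $k$.

**Definition 4.1** A *$\delta$-pair* for the direction $n$ consists of continuous functions $m,p\ge0$ on $\mathbb R$ such that:

(a) $m-H$ and $p-H$ have compact support, $p=0$ on $(-\infty,0]$, and $\|m\|,\|p\|\le A$;

(b) each of the following numbers is less than $\delta$:
$$\int\big((H-k_n*m)_+\big)^\sharp,\qquad\int\big((\check k_n*p-1)_+\big)^\sharp,\qquad\Big|\int(m-p)\Big| .$$

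Since $(k_n*m)(s)=\int k(y)\,m(s-y\cdot n)\,dy$, a $\delta$-pair for $n$ is also one for all nearby directions.

**Lemma 4.2** *A regular direction $n$ has $\delta$-pairs for every $\delta>0$. There is a bounded continuous function $\sigma$ on the regular directions such that every $\delta$-pair satisfies*

$$(4.1)\qquad\Big|\int(m-H)-\sigma(n)\Big|+\Big|\int(p-H)-\sigma(n)\Big|\le C\delta,$$

*with $C$ independent of $n$ and $\delta$.*

*Proof.* Put $\kappa:=k_n$. Apply Lemma 2.7 to $\kappa$ on $[0,L]$ with $f=g=1$; its constants are uniform in $n$. Let $\mu,\nu$ be vague limits of the primal and dual solutions as $L\to\infty$.

The convolutions with $\kappa$ and $\check\kappa$ converge locally uniformly. Hence $\kappa*\mu\ge H$ with equality $\nu$-a.e., and $\check\kappa*\nu\le1$ with equality $\mu$-a.e. The value on $[0,L]$ is $L+O(1)$, so $\kappa*\mu-H$ and $H-\check\kappa*\nu$ are integrable. Lemma 2.8, applied to $\mu-H$ and $\nu-H$, shows that

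$$(4.2)\qquad(\kappa^\circ*\mu)(s)\to0,\qquad((\check\kappa)^\circ*\nu)(s)\to0\qquad(s\to+\infty).$$

Put $m_0:=\chi_T\mu+(1-\chi_T)\,ds$ and $p_0:=\chi_T\nu+(1-\chi_T)\,ds$. By (2.5),

$$\kappa*m_0=1+\chi_T(\kappa*\mu-1)-\chi_T'\,(\kappa^\circ*\mu)+r_T .$$

So, by (4.2), the first number in Definition 4.1(b) tends to zero as $T\to\infty$. The second is treated in the same way. For the third,

$$\int\chi_T\,d\mu-\int\chi_T\,d\nu=\int\big[\kappa*(\chi_T\mu)-\chi_T(\kappa*\mu)\big]d\nu=M_T\big((\kappa^\circ*\mu)\,\nu\big)+O(1/T)\to0 .$$

Fix a large $T$, and convolve $m_0$ and $p_0$ with a smooth probability density supported in a short interval $[0,\epsilon]$. This gives a $\delta$-pair.

Now let $(m,p)$ and $(m',p')$ be two $\delta$-pairs for $n$. As $T\to\infty$,

$$\int_{-\infty}^T\big[(\check\kappa*p')\,m-(\kappa*m)\,p'\big]\to\int s\kappa(s)\,ds=0 .$$

By Definition 4.1, the left-hand side is at most $\int_{-\infty}^T(m-p')+C\delta$. Hence $\int(m-m')\ge-C\delta$, and by symmetry $|\int(m-m')|\le C\delta$. Thus $\int(m-H)$ has a limit $\sigma(n)$ as $\delta\to0$, and (4.1) holds.

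Continuity of $\sigma$ follows because a $\delta$-pair serves for all nearby directions. Boundedness follows because a fixed continuous approximation $m=p$ of $H$ is a $C$-pair for every $n$. ■

**Proof of Theorem 2.4.** Fix $\delta>0$. Countably many $\delta$-pairs serve for all the regular directions. So there are disjoint compact sets $K_1,\dots,K_J\subset\partial\Omega$ and pairs $(m_j,p_j)$ such that:

- at each $q\in K_j$ the boundary has a tangent plane, $n(q)$ is regular, and $(m_j,p_j)$ is a $\delta$-pair for $n(q)$;
- the rest of $\partial\Omega$ has area less than $\delta$.

Take disjoint open neighborhoods $O_j$ of the $K_j$. Let $s_R$ be the signed distance to $R\partial\Omega$, positive inside. Define $m_R:=m_j(s_R)$ and $p_R:=p_j(s_R)$ on $RO_j$, and $m_R=p_R:=1_{R\Omega}$ elsewhere.

We use $g_Rm_R$ in (2.2) and $f_Rp_R$ in (2.3). Taylor's formula gives

$$k*(g_Rm_R)=g_R\,(k*m_R)+O\big(R^{-2}+R^{-1}e^{-c_1|s_R|}\big)$$

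for some $c_1>0$, and similarly for $\check k*(f_Rp_R)$. The constraints can fail only within a bounded distance of $R\Omega$, so these errors cost $O(R^{d-2})$. Therefore

$$(4.3)\qquad E(R)\le R^{1-d}\int\Big[f_Rg_R\,(m_R-1_{R\Omega})+C\big((1_{R\Omega}-k*m_R)_+\big)^\sharp\Big]dx+o(1),$$

$$(4.4)\qquad E(R)\ge R^{1-d}\int\Big[f_Rg_R\,(p_R-1_{R\Omega})-C\big((\check k*p_R-1)_+\big)^\sharp\Big]dx+o(1).$$

Both integrands decay exponentially in $|s_R|$, uniformly in $R$.

In a Lipschitz graph chart with inward direction $e$, write $x=Rq+te$ with $q\in\partial\Omega$. Then $dx=R^{d-1}(e\cdot n(q))\,dS(q)\,dt$, and we can apply Fatou's lemma in $(q,t)$. There are three kinds of points $q$.

If $q\in K_j$, then $s_R(Rq+x)\to x\cdot n(q)$ locally uniformly. Hence $(k*m_R)(Rq+x)\to(k_{n(q)}*m_j)(x\cdot n(q))$ locally uniformly, and similarly for $p_R$. By Definition 4.1 and (4.1), the limiting integral in $t$ is $f(q)g(q)\sigma(n(q))+O(\delta)$.

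If $q$ lies outside every $\overline{O_j}$, the limiting integral is bounded by a constant independent of $\delta$. These points have area less than $\delta$.

The remaining points have arbitrarily small area when the $O_j$ shrink, with the pairs kept fixed.

Thus the upper and lower limits of $E$ are within $C\delta$ of $\int_{\partial\Omega}fg\,\sigma(n)\,dS$. Let $\delta\to0$. ■

## 5 GC on balls

For the normalized indicator of a ball no direction is regular, because the positive zeros of Bessel functions are simple. We reduce instead to Theorem 2.2 on an interval, and we vary the length of the interval to eliminate the frequencies.

**Proof of Theorem 2.5.** Let $k$ be supported in $LB$, and put $\kappa:=k_n$, which is independent of $n$. It is the Abel transform of a bounded function with compact support, so it is continuous when $d\ge2$.

Fix $0<\delta<1$, and let $N_\delta(R)$ be the value of GC on the annulus $\delta R\le|x|\le R$. For large $R$,

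$$(5.1)\qquad|B|(\delta R-3L)^d\le N(R)-N_\delta(R)\le|B|(\delta R+L)^d .$$

For the upper bound, add Lebesgue measure on $(\delta R+L)B$ to a solution for the annulus. For the lower bound, split a solution for the ball at radius $\delta R-2L$. The outer part is feasible for the annulus, and the inner part is feasible for $(\delta R-3L)B$.

By averaging over rotations, we may compute $N_\delta$ with radial measures supported within distance $L$ of the annulus. For unit vectors $e,e'$ we have $|te-se'|^2=(t-s)^2+ts|e-e'|^2$. In terms of the chord $z=|e-e'|$, the surface element is $z^{d-2}(1-z^2/4)^{(d-3)/2}\,dz$ times that of $S^{d-2}$. Hence, for $s,t$ comparable to $R$, the convolution of $k$ with surface measure on the sphere of radius $s$ takes at radius $t$ the value

$$(s/t)^{(d-1)/2}\,\kappa(t-s)\,\big(1+O(R^{-2})\big).$$

Let $w$ satisfy Assumption 2.1(b) on $\mathbb R$, with $w(t)=t^{(d-1)/2}$ near $[\delta,1]$. Describe a radial measure by its surface density on each sphere, multiplied by $w(s/R)$. We find that

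$$N_\delta(R)=|\partial B|\,R^{d-1}\tilde N(R)\,\big(1+O(R^{-2})\big),$$

where $\tilde N$ is the value of the one-dimensional problem with kernel $\kappa$, interval $[\delta,1]$ and $f=g=w$.

Translate this interval to $[0,1-\delta]$ and apply Theorem 2.2. Together with (5.1), this gives an almost periodic function $\Phi_\delta$ such that

$$\limsup_{R\to\infty}|E(R)-\Phi_\delta(R)|\le C\delta^{d-1},$$

with $C$ independent of $\delta$. The frequencies of $\Phi_\delta$ lie in $(1-\delta)\Gamma$, where $\Gamma$ is the countable group generated by the simple real zeros of $\hat\kappa$.

It follows that $\Phi_\delta$ converges uniformly, as $\delta\to0$, to an almost periodic function $\Phi$ with $E-\Phi\to0$. A nonzero real number belongs to $(1-\delta)\Gamma$ for only countably many $\delta$. So every Fourier coefficient of $\Phi$ at a nonzero frequency vanishes. Thus $\Phi$ is constant and $E$ converges.

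For the game, take $k=1_B/|B|$. The payoff is u.s.c., so the game has a value, and this value is $|B|/N(1/r)$. The expansion follows with $c_d=|B|^{-1}\lim E$. The bound $N(R)\le|B|(R+1)^d$ gives $c_d\le d$.

It remains to show that $c_d>0$. Here $\kappa(s)$ is a multiple of $(1-s^2)_+^{(d-1)/2}$. Fix $0<\beta<\min\{1,1/(2\kappa(0))\}$, and put

$$\alpha:=\inf_{|y|<1}\ \frac1{\kappa(y)}\int_{y-\beta}^\infty\kappa .$$

The ratio exceeds $\beta$ for $y\le\beta$, where the integral is at least $\frac12$. It also exceeds $\beta$ for $y\ge\beta$, because $\kappa$ decreases strictly on $[0,1]$. It tends to infinity at $\pm1$. Hence $\alpha>\beta$.

Let $p_0$ be the sum of an atom of mass $\alpha$ at $0$ and Lebesgue measure on $[\beta,\infty)$. By the choice of $\alpha$, $\kappa*p_0\le1$. Mollifying to the right gives a continuous $p$, vanishing on $(-\infty,0]$, with $\kappa*p\le1$ and $\int(p-H)>0$. The derivation of (4.4), with $p_R=p(s_R)$, uses no regularity of the normals. It yields

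$$\lim E\ge|\partial B|\int(p-H)>0 .\qquad■$$

## References

[1] G. Allaire, *Homogenization and two-scale convergence*, SIAM J. Math. Anal., 23 (1992), pp. 1482-1518.

[2] E. J. Anderson, A. S. Lewis and S. Y. Wu, *The capacity problem*, Optimization, 20 (1989), pp. 725-742.

[3] E. J. Anderson and P. Nash, *Linear Programming in Infinite-Dimensional Spaces*, Wiley, Chichester, 1987.

[4] S. Artstein-Avidan and B. A. Slomka, *On weighted covering numbers and the Levi-Hadwiger conjecture*, arXiv:1310.7892.

[5] S. Artstein-Avidan and B. A. Slomka, *Functional covering numbers*, arXiv:1704.06753.

[6] M. van den Berg and J.-F. Le Gall, *Mean curvature and the heat equation*, Math. Z., 215 (1994), pp. 437-464.

[7] J. M. Danskin, *On the cookie-cutter game: search and evasion on a disc*, Math. Oper. Res., 15 (1990), pp. 573-596.

[8] J. R. Gabriel, *Solvability of the general capacity problem in metric spaces*, Departamento de Matemáticas, CINVESTAV-IPN.

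[9] J. R. Gabriel and O. Hernández-Lerma, *Strong duality of the general capacity problem in metric spaces*, Math. Methods Oper. Res., 53 (2001), pp. 25-34.

[10] H. Gimperlein and M. Goffeng, *On the magnitude function of domains in Euclidean space*, Amer. J. Math., 143 (2021), pp. 939-967.

[11] Y. Gorodzha, *Fractional illumination and the optimal exponential rate in Hadwiger's covering conjecture*, arXiv:2609.23913.

[12] M. Kac, *Toeplitz matrices, translation kernels and a related problem in probability theory*, Duke Math. J., 21 (1954), pp. 501-509.

[13] S. Karlin, *On games described by bell shaped kernels*, in Contributions to the Theory of Games III, Princeton University Press, 1957, pp. 365-391.

[14] S. N. Kruzhkov, *First order quasilinear equations in several independent variables*, Mat. Sb., 81 (1970), pp. 228-255.

[15] H. C. Lai and S. Y. Wu, *Extremal points and optimal solutions for general capacity problems*, Math. Programming, 54 (1992), pp. 87-113.

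[16] G. Nguetseng, *A general convergence result for a functional related to the theory of homogenization*, SIAM J. Math. Anal., 20 (1989), pp. 608-623.

[17] M. Ohtsuka, *Generalized capacity and duality theorem in linear programming*, J. Sci. Hiroshima Univ. Ser. A-I, 30 (1966), pp. 45-56.

[18] W. H. Ruckle, *Geometric Games and Their Applications*, Pitman, Boston, 1983.

[19] Yu. Safarov and D. Vassiliev, *The Asymptotic Distribution of Eigenvalues of Partial Differential Operators*, Amer. Math. Soc., Providence, 1997.

[20] H. Widom, *A theorem on translation kernels in n dimensions*, Trans. Amer. Math. Soc., 94 (1960), pp. 170-180.

[21] N. Wiener, *Tauberian theorems*, Ann. of Math., 33 (1932), pp. 1-100.
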